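# Almost Sure Ratio Limit Theorems for Empirical Distribution Functions under Absolute Regularity without Rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\Gamma_n$ be the empirical distribution function of a stationary sequence with uniform marginals. For independent observations and regular $a_n\downarrow0$, Wellner (1978) found the almost sure upper limits of $\sup_{t\ge a_n}\Gamma_n(t)/t$ and $\sup_{t\ge a_n}t/\Gamma_n(t)$. We allow any positive $a_n\to0$ and replace independence by absolute regularity, with no rate of mixing. Let $Y_t$ count the observations below $t$ among the first $\lceil1/t\rceil$. If the $Y_t$ are uniformly integrable, then (1) the second ratio tends to 1 a.s. if and only if an explicit index of $(a_n)$ vanishes; (2) its upper limit is determined exactly by the Cramér transforms of the limit laws of $Y_t$; and (3) neither ratio has a smaller upper limit than under independence. Statements (1) and (2) hold for the first ratio under conditional exponential moment assumptions, which are automatic for $m$-dependent and $\psi$-mixing sequences. Absolute regularity cannot be replaced by strong mixing, nor the conditional moments by unconditional ones. The inverse $\Gamma_n^{-1}$ is treated when $Y_t$ converges in law.

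## 1. Introduction and Statement of Results

Let $\xi_i=\xi_0\circ T^i$, $i\in\mathbb Z$, be uniform $(0,1)$ random variables, where $T$ is invertible, measure preserving and ergodic. Put
$$N_n(t)=\#\{1\le i\le n:\xi_i\le t\},\qquad \Gamma_n=N_n/n,\qquad \Gamma_n^{-1}(u)=\inf\{t:\Gamma_n(t)\ge u\}.$$
We write $I(t)=t$, $\|f\|_a^1=\sup_{a\le t\le1}|f(t)|$, $\log_2=\log\log$ and $h(x)=x(\log x-1)+1$.

For independent $\xi_i$, Wellner (1978), building on Kiefer (1972), showed that $\|\Gamma_n/I\|_{a_n}^1$ and $\|I/\Gamma_n\|_{a_n}^1$ behave in one of three ways as $a_n\downarrow0$. If $na_n/\log_2n\to\infty$, both tend to 1 a.s. If $na_n/\log_2n\to0$, both have upper limit $\infty$. If $na_n/\log_2n=d$, then
$$\limsup_{n\to\infty}\|\Gamma_n/I\|_{a_n}^1=\beta',\qquad \limsup_{n\to\infty}\|I/\Gamma_n\|_{a_n}^1=1/\beta''\quad\text{a.s.},\tag{1}$$
where $\beta''<1<\beta'$ solve $h(\beta)=1/d$, and $\beta''=0$ for $d\le1$.

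How much independence does this need, and what replaces $h$ when small observations come in clusters? The constants in (1) are decided by events of probability about $1/\log n$. The usual blocking argument therefore needs a rate of mixing. We show that under absolute regularity no rate is needed. We also remove all regularity of $(a_n)$ and obtain a necessary and sufficient condition for convergence to 1.

For independent data, Wellner's results have been extended to several dimensions and to weights (Einmahl, 1987; Einmahl and Mason, 1988), and to classes of sets and functions (Alexander, 1987; Giné and Koltchinskii, 2006). Deheuvels and Mason (1990) gave related functional laws. For dependent data, Hsing, Hüsler and Leadbetter (1988) identified the limit laws of exceedance counts as compound Poisson. Drees (2000) and Rootzén (2009) proved weak convergence of tail empirical processes under quantitative mixing conditions.

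The closest almost sure results that I know for dependent data concern the event $\Gamma_n(a_n)=0$. Holland, Kirsebom, Kunde and Persson (2024) obtained versions of the criterion of Klass (1985) for dynamical systems with rates of decay of correlations, and found the role of the extremal index. Nobel and Dembo (1993) showed that uniform laws of large numbers pass to absolutely regular sequences without rates, but those laws give no relative error in shrinking tails. I know of no earlier determination of the constants in (1) under dependence.

Two inequalities, valid for every stationary sequence, underlie the proofs. Let $\mathcal F_i=T^{-i}\mathcal F_0$ be a filtration to which $(\xi_i)$ is adapted; unless stated otherwise it is the natural one. For $0<t\le1$ put
$$\ell(t)=\lceil1/t\rceil,\qquad Y_t=N_{\ell(t)}(t),\qquad \Lambda_t(\theta)=\log E(e^{\theta Y_t}\mid\mathcal F_0),$$
$$\Delta_t=\sup_B|P(Y_t\in B\mid\mathcal F_0)-P(Y_t\in B)|.$$
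We use a regular conditional law of $(\xi_i)_{i\ge1}$. These quantities are then right continuous in $t$, so suprema over $t$ are measurable.

**Lemma 1.** *For real $\theta$, integer $r$ and $x\ge1$,*
$$P\Big(\sup_{n\ge r}\frac1{\ell(t)}\sum_{i=r}^n\big(\theta Y_t-\Lambda_t(\theta)\big)\circ T^i\ge x\Big)\le xe^{1-x}.$$

**Lemma 2.** *Let $m,M\ge1$ be integers, $\delta,w>0$, and $1\ge t_1>\dots>t_M>0$. Put $\ell_j=\ell(t_j)$ and $r_j=m\sum_{i<j}\ell_i$. Suppose that $A\subset\{0,1,\dots\}^m$ satisfies*
$$\sum_{y\in A}\prod_{k=1}^m\big(P(Y_t=y_k)-\delta\big)^+\ge w\tag{2}$$
*for $t=t_1,\dots,t_M$. Let $S_j$ be the event $(Y_{t_j}\circ T^{r_j+k\ell_j})_{0\le k<m}\in A$. Then*
$$P(\text{no }S_j\text{ occurs})\le\frac{m+1}{Mw}+\frac2\delta\Big(E\sup_{t\le t_1}\Delta_t+2\sum_{j=1}^Mr_jt_j\Big).$$

*Remark 1.* The dependence term $E\sup\Delta_t$ in Lemma 2 is not multiplied by $m$, $M$ or $1/w$. Thus rare patterns can be produced however slowly this term tends to zero.

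Our hypotheses are the following.

**(A)** For each $0<s\le1$, the total variation distance between the law of $N_{\lceil s/t\rceil}(t)$ given $\mathcal F_0$ and its unconditional law tends to 0 a.s. as $t\downarrow0$.

**(U)** The family $\{Y_t\}$ is uniformly integrable.

Every absolutely regular sequence satisfies (A); see Proposition 1. Since $1\le EY_t\le1+t$, the set $\mathcal Z$ of subsequential limit laws of $Y_t$ as $t\downarrow0$ is compact in total variation. For $Z\in\mathcal Z$ let
$$L_Z(\theta)=\log Ee^{\theta Z},\qquad h_Z(\lambda)=\sup_\theta\{\theta\lambda-L_Z(\theta)\}.$$
For the ratio $\Gamma_n/I$ we also need
$$\theta_0=\sup\{\theta\ge0:E\sup_t\Lambda_t(\theta)<\infty\}.$$

**(E)** Either $\theta_0=\infty$, or $0<\theta_0<\infty$ and $L_Z(\theta)=\infty$ for all $\theta>\theta_0$ and $Z\in\mathcal Z$.

The compound Poisson form in the next lemma is that of Hsing, Hüsler and Leadbetter.

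**Lemma 3.** *Assume (A). If $t_i\to0$ and $Y_{t_i}\to Z$ in law, then for each $m$ the count $N_{m\ell(t_i)}(t_i)$ converges in law to a sum of $m$ independent copies of $Z$. Moreover*
$$L_Z(\theta)=\sum_{k\ge1}\nu_k(e^{k\theta}-1)\quad\text{with }\nu_k\ge0.$$
*Condition (U) holds if and only if $EZ=1$ for all $Z\in\mathcal Z$. It holds whenever $\theta_0>0$.*

From now on $(a_n)$ is any sequence in $(0,1]$ that tends to 0. Define
$$n(t)=\min\{n:a_n\le t\},\qquad \mu(t)=t\,n(t),\qquad \kappa=\inf\Big\{s>0:\int_0^1e^{-s\mu(t)}\frac{dt}t<\infty\Big\},$$
with $\inf\emptyset=\infty$. We call $\kappa$ the index of $(a_n)$.

*Remark 2.* If $na_n=d\log_2n$ for large $n$, then $\mu(t)\sim d\log_2(1/t)$. By comparison, $na_n/\log_2n\to d\in[0,\infty]$ implies $\kappa=1/d$. But $\kappa=0$ also holds for $a_n=i/n_i$, $n_i\le n<n_{i+1}$, whenever $n_i/i\uparrow\infty$. So $\kappa=0$ is compatible with $\liminf na_n/\log_2n=0$.

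**Theorem 1.** *Assume (A).*

(i) *Under (U), $\|I/\Gamma_n\|_{a_n}^1\to1$ a.s. if and only if $\kappa=0$. If (U) fails, there is a nonincreasing $(a_n)$ with $\kappa=0$ for which this convergence fails even in probability.*

(ii) *If $\theta_0>0$, then $\|\Gamma_n/I\|_{a_n}^1\to1$ a.s. if and only if $\kappa=0$, and its upper limit is a.s. finite if and only if $\kappa<\infty$.*

The upper limits can be computed even when $Y_t$ has no limit law. Let $Z_t$ be a point of $\mathcal Z$ nearest to the law of $Y_{1/\ell(t)}$, chosen to depend only on $\ell(t)$. The distance between the laws of $Y_t$ and $Z_t$ tends to 0. Put
$$J(\lambda)=\int_0^1\exp\{-\mu(t)h_{Z_t}(\lambda)\}\frac{dt}t,$$
$$\beta'=\inf\{\lambda>1:J(\lambda)<\infty\},\qquad\beta''=\sup\{0<\lambda<1:J(\lambda)<\infty\},$$
with $\sup\emptyset=0$.

**Theorem 2.** *Assume (A) and (U). Then*

(i) $\limsup_{n\to\infty}\|I/\Gamma_n\|_{a_n}^1=1/\beta''$ *a.s.*

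*If (E) also holds, then*

(ii) $\limsup_{n\to\infty}\|\Gamma_n/I\|_{a_n}^1=\beta'$ *a.s.*

**Corollary 1.** *Assume (A), (U) and $Y_t\to Z$ in law, and let $\vartheta=-\log P(Z=0)$ be the extremal index. If $\kappa<\vartheta$, then $\beta''$ is the root of $h_Z(\beta)=\kappa$ in $(0,1]$; otherwise $\beta''=0$. Under (E), $\beta'$ is the root in $[1,\infty)$ if $\kappa<\infty$; otherwise $\beta'=\infty$.*

Independent observations satisfy (A) and have $\theta_0=\infty$ and $h_Z=h$. Corollary 1 thus contains Wellner's three cases. The next theorem shows that independence is extremal.

**Theorem 3.** *Assume (A) and (U). Almost surely, each ratio has an upper limit at least as large as for independent observations with the same $(a_n)$. In particular both upper limits are infinite if $\kappa=\infty$. Suppose also that $Y_t\to Z$ in law.*

(i) *If $Z$ is not Poisson and $0<\kappa<1$, both inequalities are strict.*

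(ii) *If $Z$ has no exponential moment and $\kappa>0$, then $\limsup\|\Gamma_n/I\|_{a_n}^1=\infty$ a.s.*

We now relate the hypotheses to the usual mixing conditions (Bradley, 2007). Let $A$ range over $\sigma(\xi_i:i\le0)$ and $B$ over $\sigma(\xi_i:i\ge n)$. The coefficients $\alpha(n)$, $\phi(n)$ and $\psi(n)$ are the suprema of $|P(AB)-P(A)P(B)|$ divided by $1$, $P(A)$ and $P(A)P(B)$ respectively. Absolute regularity means that $ED_n\to0$, where $D_n=\sup_B|P(B\mid\mathcal F_0)-P(B)|$. Each of $m$-dependence, $\psi$-mixing, $\phi$-mixing, absolute regularity and strong ($\alpha$-) mixing implies the next. Functions of stationary aperiodic Harris chains are absolutely regular.

**Proposition 1.**

(a) *Absolute regularity implies (A).*

(b) *So does $\sum\alpha(n)/n<\infty$.*

(c) *If $P(\xi_g\le t\mid\mathcal F_0)\le Ct$ for some fixed $g\ge1$, $C$ and all $t$, then $\theta_0=\infty$.*

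(d) *If $\phi(n)\to0$, then $\theta_0>0$.*

(e) *If $\alpha(n)=O((\log n)^{-p})$ for every $p$, and $\sup_tE\exp(\theta'N_{\lceil2/t\rceil}(t))<\infty$, then $\theta_0\ge\theta'$.*

**Corollary 2.** *Every $\phi$-mixing sequence satisfies (A), (U) and $\theta_0>0$, so Theorems 1, 2(i) and 3 apply to it. Every $\psi$-mixing sequence also satisfies (E).*

*Example 1.* Let $\xi_{i+1}=\xi_i$ with probability $\rho\in(0,1)$, and otherwise let $\xi_{i+1}$ be drawn afresh. This chain is $\phi$-mixing, its runs are geometric, and $Y_t\to Z$ with
$$L_Z(\theta)=\frac{(1-\rho)(e^\theta-1)}{1-\rho e^\theta},\qquad\theta<\log(1/\rho).$$
At most $\ell(t)$ new runs contribute to $Y_t$, each with probability $t$. Hence $\theta_0=\log(1/\rho)$ and (E) holds. For $na_n\sim d\log_2n$, the upper limit of $\|I/\Gamma_n\|_{a_n}^1$ is finite exactly when $d>1/(1-\rho)$.

*Example 2.* Let $\xi_i=\Phi(X_i)$, where $X$ is a standard Gaussian AR(1) sequence with parameter $0<|\rho|<1$. It mixes geometrically and $Y_t$ has a Poisson limit (Leadbetter, Lindgren and Rootzén, 1983). Its transition operator $Q$ has norm $|\rho|$ on centred $L^2$ functions, and is a contraction from $L^2$ to $L^p$ for $p=1+\rho^{-2}$ (Nelson, 1973). Let $f=c+f_0$ with $Ef_0=0$. For $\theta>0$ and small $t$,
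$$\|e^{\theta1[\xi\le t]}Qf\|_2^2\le c^2+\rho^2\|f_0\|_2^2+2e^{2\theta}\big(c^2t+t^{1-2/p}\|f_0\|_2^2\big)\le(1+2e^{2\theta}t)\|f\|_2^2.$$
Thus $Ee^{\theta N_n(t)}\le\exp(e^{2\theta}nt)$, and Proposition 1(e) gives $\theta_0=\infty$. So (1) holds with Wellner's constants.

*Example 3.* Mixing is not necessary. Let $(W_i)$ be positive, stationary and ergodic, with $EW_0=1$ and $EW_0\log^+W_0<\infty$. Let $(U_i)$ be independent uniform variables, independent of $W$. Put $\xi_i=F(U_i/W_i)$, where $F(x)=E\min(1,xW_0)\sim x$ as $x\downarrow0$. Let $\mathcal F_0$ be generated by all of $W$ and $(U_i)_{i\le0}$.

Given $\mathcal F_0$, the events $[\xi_i\le t]$, $i\ge1$, are independent with probabilities $\min(1,F^{-1}(t)W_i)$. The ergodic theorem gives Poisson limits and (A). Wiener's dominated ergodic theorem gives $\theta_0=\infty$. Again (1) holds unchanged.

The results carry over to $\Gamma_n^{-1}$ as follows.

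**Theorem 4.** *Assume (A), (U) and $Y_t\to Z$ in law. Let $b_n\in(0,1]$ tend to 0 and have index $\kappa$.*

(i) *Almost surely $\limsup\|\Gamma_n^{-1}/I\|_{b_n}^1=1/\gamma''$. Here $\gamma''$ is the root of $h_Z(\gamma)=\kappa\gamma$ in $(0,1]$ if $\kappa<\infty$, and is $0$ otherwise.*

(ii) *Under (E), almost surely $\limsup\|I/\Gamma_n^{-1}\|_{b_n}^1=\gamma'$. Here $\gamma'$ is the root in $[1,\infty)$ if $\kappa<\theta_0$, and is $\infty$ otherwise.*

*Remark 3.* If $nb_n=v\log_2n$, then $\gamma'$ is finite for every $v>0$ under independence. In Example 1 it is finite only for $v>1/\log(1/\rho)$. Wellner also obtained rates of convergence and of divergence in the two noncritical cases. Those finer results are not extended here.

The last theorem rules out two natural weakenings of our hypotheses.

**Theorem 5.** (i) *There is a strongly mixing sequence with $\theta_0=\infty$ and $Y_t\to\mathrm{Poisson}(1)$, and there are $a_n\downarrow0$ with $na_n/\log_2n\to\infty$, such that both ratios have upper limit greater than 1 a.s.*

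(ii) *There is an absolutely regular sequence with $Y_t\to\mathrm{Poisson}(1)$ and $\sup_tEe^{\theta Y_t}<\infty$ for every $\theta$, such that $\limsup\|\Gamma_n/I\|_{(\log n)/n}^1=\infty$ a.s.*

## 2. Proofs

The two inequalities are proved first. The letter $C$ denotes constants whose value may change.

*Proof of Lemma 1.* We average over residue classes, a device of Hoeffding (1963). Let $\ell=\ell(t)$. Along each class modulo $\ell$, the partial products of $\exp(\theta Y_t-\Lambda_t(\theta))\circ T^i$ form a positive martingale starting at 1. Its supremum $M_k$ satisfies $P(M_k\ge u)\le1/u$, so $EM_k^p\le1/(1-p)$ for $0\le p<1$. By Hölder's inequality, $E\prod_{k=1}^\ell M_k^{p/\ell}\le1/(1-p)$. Apply Markov's inequality with $p=1-1/x$. □

*Proof of Lemma 2.* Suppose that events $E_1,\dots,E_M$ are adapted to a filtration, and that $p_j$ is the conditional probability of $E_j$ given the preceding $\sigma$-field. Then for $b>0$,
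$$\sum_jE(p_j\wedge b)\le Mb\,P\Big(\bigcup_jE_j\Big)+1.\tag{3}$$
Indeed, the event that no $E_j$ occurs contributes at most $\sum_jE(p_j;\text{ no }E_i\text{ with }i<j)\le1$.

Let $B_j=[\Delta_{t_j}>\delta]$, and put
$$u_j=P\big((Y_{t_j}\circ T^{k\ell_j})_{0\le k<m}\in A\mid\mathcal F_0\big),\qquad v_j=\sum_{k=0}^{m-1}P(T^{-k\ell_j}B_j\mid\mathcal F_0).$$
We claim that
$$u_j+v_j\ge w\quad\text{a.s.}\tag{4}$$
Let $C_k$ be the event that the word in $u_j$ belongs to $A$, or that $T^{-i\ell_j}B_j$ occurs for some $k\le i<m$. Give a letter $y$ the weight $(P(Y_{t_j}=y)-\delta)^+$. Let $V_k\le1$ be the total product weight of the continuations that complete the first $k$ observed letters to a word in $A$.

Backward induction gives $P(C_k\mid\mathcal F_{k\ell_j})\ge V_k$. For $k=m$ there is equality. For $k<m$ the left side is 1 on $T^{-k\ell_j}B_j$. Off this event each next letter has conditional probability at least its weight, so the left side is at least $E(V_{k+1}\mid\mathcal F_{k\ell_j})\ge V_k$. The case $k=0$ proves (4).

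Since $S_j\in\mathcal F_{r_{j+1}}$ and $P(S_j\mid\mathcal F_{r_j})=u_j\circ T^{r_j}$, (3) gives
$$\sum_jE(u_j\wedge w)\le Mw\,P\Big(\bigcup_jS_j\Big)+1.\tag{5}$$

To bound the $v_j$ we visit the levels in the opposite order, at randomized times. Let $k_1,\dots,k_M$ be uniform on $\{0,\dots,m-1\}$, independent of each other and of everything else. Put $\sigma_j=\sum_{i\ge j}k_i\ell_i$ and $E_j=T^{-\sigma_j}B_j$. For $j=M,\dots,1$ reveal $k_j$ and $\mathcal F_{\sigma_j}$. The conditional probability of $E_j$ given the preceding step is $m^{-1}v_j\circ T^{\sigma_{j+1}}$, which has the law of $v_j/m$. By (3) with $b=w/m$,
$$\sum_jE(v_j\wedge w)\le Mw\,P\Big(\bigcup_jE_j\Big)+m.\tag{6}$$

Condition on the $k_i$ and move the origin to $\sigma_1$. Then $E_j$ becomes $[\Delta_{t_j}\circ T^{-R_j}>\delta]$, where $R_j=\sigma_1-\sigma_j\in[0,r_j]$. For $t\le t_1$ and $R\ge0$,
$$\Delta_t\circ T^{-R}\le E\Big(\sup_{s\le t_1}\Delta_s\Bigm|\mathcal F_{-R}\Big)+P(Y_t\circ T^{-R}\ne Y_t\mid\mathcal F_{-R}).$$
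The last term has mean at most $2Rt$. Doob's maximal inequality for the first term and Markov's inequality for the second yield
$$P\Big(\bigcup_jE_j\Big)\le\frac2\delta\Big(E\sup_{t\le t_1}\Delta_t+2\sum_jr_jt_j\Big).$$
By (4), the left sides of (5) and (6) add up to at least $Mw$. The lemma follows. □

*Proof of Lemma 3.* By (A) and successive conditioning, the counts in $m$ consecutive blocks of length $\lceil s/t\rceil$ are asymptotically independent in total variation. The choice $s=1$ gives the first assertion. For $s=1/m$ the total length differs from $\ell(t)$ by at most $m$. Passing to a subsequence, we see that $Z$ is a sum of $m$ independent identically distributed nonnegative integer variables. This holds for every $m$, so $Z$ is compound Poisson (Feller, 1968, XII.2).

The criterion for (U) follows from $EY_t\to1$. Finally, let $0<\theta<\theta_0$ and $\Lambda^*=\sup_t\Lambda_t(\theta)$. Then
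$$\theta E((Y_t-K)^+\mid\mathcal F_0)\le\min(\Lambda^*,e^{\Lambda^*-\theta K}),$$
and dominated convergence as $K\to\infty$ gives (U). □

The theorems need three more lemmas, in which (A) and (U) are assumed. Call $\theta$ *admissible* if $\theta<0$ or $0<\theta<\theta_0$. Write
$$\overline\Gamma=\limsup_n\|\Gamma_n/I\|_{a_n}^1,\qquad\underline\Gamma=1/\limsup_n\|I/\Gamma_n\|_{a_n}^1.$$
Since $\Gamma_n(1)=1$, we have $\underline\Gamma\le1\le\overline\Gamma$.

**Lemma 4.** (i) *For $\lambda>0$ the supremum defining $h_Z(\lambda)$ is attained between $0$ and $\log\lambda$, and $0\le h_Z(\lambda)\le h(\lambda)$. The last inequality is strict if $Z$ is not Poisson and $\lambda\ne1$.*

(ii) *For admissible $\theta$, the map $Z\mapsto L_Z(\theta)$ is finite and continuous on $\mathcal Z$, and*
$$E\sup_{t\le u}\big(\Lambda_t(\theta)-L_{Z_t}(\theta)\big)^+\to0\quad\text{as }u\downarrow0.$$

(iii) *Let $0<\lambda<1$, or let $\lambda>1$ and $\theta_0>0$. There is a finite set $\Theta$ of admissible numbers with the sign of $\lambda-1$ such that $\inf_{Z\in\mathcal Z}\max_{\theta\in\Theta}(\theta\lambda-L_Z(\theta))>0$.*

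*Proof.* (i) Since $\sum k\nu_k=1$,
$$L_Z(\theta)-(e^\theta-1)=\sum_{k\ge2}\nu_k\{e^{k\theta}-1-k(e^\theta-1)\}.$$
Each bracket vanishes at 0 and increases strictly as $\theta$ moves away from 0. The concave function $\theta\lambda-e^\theta+1$ has its maximum $h(\lambda)$ at $\log\lambda$. These facts and the lower semicontinuity of $L_Z$ give (i).

(ii) For $\theta<0$, use (A), the boundedness of $e^{\theta y}$, and the bounds $\Lambda_t(\theta)\le0$ and $L_Z(\theta)\ge\theta$.

For $0<\theta<\theta'<\theta_0$ put $\Lambda^*=\sup_t\Lambda_t(\theta')$. Fix a sample point at which $\Lambda^*<\infty$ and $\Delta_t\to0$. Fatou's lemma at that point bounds $L_Z(\theta')$ uniformly on $\mathcal Z$, which gives continuity at $\theta$. Also, for every $K$, almost surely as $t\downarrow0$,
$$e^{\Lambda_t(\theta)}\le e^{L_{Z_t}(\theta)}+o(1)+e^{\Lambda^*-(\theta'-\theta)K}.$$
So the positive part tends to 0 a.s. It is dominated by $\Lambda^*$.

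(iii) For each $Z$, the equality $EZ=1$ gives $\theta\lambda-L_Z(\theta)>0$ for some small $\theta$ of the required sign. Apply (ii) and compactness. □

**Lemma 5.** *Let $\lambda>0$, $\lambda\ne1$. Let $\Theta$ be a finite set of admissible numbers with the sign of $\lambda-1$, and put $g_t=\max_{\theta\in\Theta}(\theta\lambda-L_{Z_t}(\theta))$. Suppose that for some $\varepsilon>0$*
$$\int_0^1\exp\{-\mu(t)(g_t-\varepsilon)\}\frac{dt}t<\infty.$$
*Then a.s. $\overline\Gamma\le\lambda$ if $\lambda>1$, and $\underline\Gamma\ge\lambda$ if $\lambda<1$.*

*Proof.* We have $g_t\le h(\lambda)$, and $\mu(s)\le2\mu(t)$ for $t\le s\le2t$. Convergence of the integral therefore forces $\mu(t)\to\infty$.

Fix $q\in(1/2,1)$. Choose $t_j\in(q^{j+1},q^j]$ so that
$$\sum_j\exp\{-\mu(t_j)(g_{t_j}-\varepsilon)\}<\infty.$$
Let $\theta_j$ attain $g_{t_j}$, and put $x_j=\mu(t_j)(g_{t_j}-\varepsilon/2)$. Then $x_j\to\infty$ and $\sum x_je^{-x_j}<\infty$.

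Let $s_j=t_j$ if $\lambda>1$, and $s_j=t_{j+1}$ if $\lambda<1$. Put $\ell=\ell(s_j)$, and let $H_n$ be the integer interval $[1-\ell,n-1]$ in the first case and $[0,n-\ell]$ in the second. Counting the blocks $(i,i+\ell]$ that contain a given index shows, in both cases, that
$$\theta_jN_n(s_j)\le\ell^{-1}\sum_{i\in H_n}\theta_jY_{s_j}\circ T^i.$$
By Lemma 1 and the Borel–Cantelli lemma, almost surely for all large $j$ and all $n\ge n(t_j)$,
$$\theta_jN_n(s_j)\le x_j+\ell^{-1}\sum_{i\in H_n}\Lambda_{s_j}(\theta_j)\circ T^i.\tag{7}$$

We treat the sum by the argument of Maker (1940). Let
$$f_u=\max_{\theta\in\Theta}\sup_{t\le u}(\Lambda_t(\theta)-L_{Z_t}(\theta))^+.$$
Almost surely $n^{-1}\sum_{|i|\le n}f_u\circ T^i\to2Ef_u$ for every rational $u$, and $Ef_u\to0$ by Lemma 4(ii). Moreover $\ell/n\to0$ as $j\to\infty$, uniformly in $n\ge n(t_j)$. Dividing (7) by $ns_j$, we get with the same uniformity
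$$\theta_j\Gamma_n(s_j)/s_j\le q^{-2}(g_{t_j}-\varepsilon/2)+L_{Z_{s_j}}(\theta_j)+o(1).\tag{8}$$

For $s<t$ we have $E|Y_t-Y_s|\le2(1-s/t)+2t$. When $\lambda<1$ this gives
$$L_{Z_{s_j}}(\theta_j)\le L_{Z_{t_j}}(\theta_j)+C(1-q)+o(1),$$
with $C$ depending only on $\Theta$. When $\lambda>1$ the same bound is trivial. Hence, for $q$ close to 1, the right side of (8) is at most $\theta_j\lambda$ for all $j\ge j_0(\omega)$.

If $t\ge a_n$ and $t_{j+1}<t\le t_j$, then $n\ge n(t_j)$. For $j\ge j_0$, monotonicity of $\Gamma_n$ now gives $\Gamma_n(t)/t\le q^{-2}\lambda$ in the first case and $\Gamma_n(t)/t\ge q^2\lambda$ in the second. On $[t_{j_0},1]$ the ratio tends uniformly to 1, by the Glivenko–Cantelli theorem for ergodic sequences. Let $q\uparrow1$ along a sequence. □

**Lemma 6.** *Let $\lambda>0$, $\lambda\ne1$. Let $g$ be bounded and lower semicontinuous on $\mathcal Z$, with $g(Z)\ge h_Z(\lambda)$. Suppose that for some $\varepsilon>0$*
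$$\int_0^1\exp\{-\mu(t)(g(Z_t)+5\varepsilon)\}\frac{dt}t=\infty.$$
*Then a.s. $\overline\Gamma\ge\lambda$ if $\lambda>1$, and $\underline\Gamma\le\lambda$ if $\lambda<1$.*

*Proof.* Fix $0<\zeta<\lambda$, and let $A_m$ be the set of words of length $m$ whose mean lies within $\zeta$ of $\lambda$. We first show that there is $\delta>0$ such that, for $t\le\delta$ and $m\ge1/\delta$,
$$\sum_{y\in A_m}\prod_k\big(P(Y_t=y_k)-\delta\big)^+\ge\exp\{-m(g(Z_t)+\varepsilon)\}.\tag{9}$$
Otherwise (9) fails along sequences $\delta_i\to0$, $t_i\to0$, $m_i\to\infty$, and we may assume $Z_{t_i}\to Z$.

The support of $Z$ contains 0 and is unbounded. Hence for large $K$ the functions $\theta\lambda-\log E(e^{\theta Z};Z\le K)$ have compact upper level sets, and their maxima $h^K$ decrease to $h_Z(\lambda)$. For fixed $K$ and $y\le K$,
$$(P(Y_{t_i}=y)-\delta_i)^+\ge(1-o(1))P(Z=y).$$
Cramér's theorem for $Z$ conditioned on $Z\le K$ now bounds the left side of (9) below by $\exp\{-m_i(h^K+o(1))\}$. Since $\liminf g(Z_{t_i})\ge h_Z(\lambda)$, this is a contradiction for large $K$.

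Next we claim that there is an integer $b\ge0$ such that, for infinitely many $m$, one can find $M=\lceil e^{m(b+3)\varepsilon}\rceil$ pairs $(n_j,t_j)$ with
$$t_j\ge a_{n_j},\qquad m\le n_jt_j<m+1,\qquad g(Z_{t_j})\le(b+1)\varepsilon,\qquad t_j\le e^{-m^2}t_{j-1},\tag{10}$$
where $t_0=1$. If $\liminf_{t\downarrow0}\mu(t)<\infty$, then $na_n$ is bounded along a subsequence. Take $b\varepsilon\ge\sup g$, and take $t_j=m/n_j$ with widely spaced $n_j$ from that subsequence.

If $\mu(t)\to\infty$, the sets
$$\{t:m\le\mu(t)<m+1,\ \ b\varepsilon\le g(Z_t)<(b+1)\varepsilon\}$$
have finite $dt/t$ measure $d_{m,b}$, and only finitely many $b$ occur. For one of them, $\sum_md_{m,b}e^{-m(b+5)\varepsilon}=\infty$. So $d_{m,b}\ge e^{m(b+4)\varepsilon}$ for infinitely many $m$. Such a set contains at least $d_{m,b}/(2m^2)-1$ points spaced as in (10). With $n_j=n(t_j)$ the claim follows.

Apply Lemma 2 to these levels, with $A=A_{m-1}$ if $\lambda>1$ and $A=A_{m+1}$ if $\lambda<1$. By (9) we may take $w=e^{-(m+1)(b+2)\varepsilon}$. As $m\to\infty$,
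$$\frac m{Mw}\to0,\qquad\sum_jr_jt_j\le4(m+1)Me^{-m^2}\to0,\qquad E\sup_{t\le t_1}\Delta_t\to0.$$
Thus, with probability tending to 1, some $S_j$ occurs and $N_{r_j}(t_j)=0$ for every $j$.

For large $m$ we have $r_j+(m-1)\ell_j\le n_j\le r_j+(m+1)\ell_j$. At a successful $j$, therefore,
$$\frac{\Gamma_{n_j}(t_j)}{t_j}\ge\frac{m-1}{m+1}(\lambda-\zeta)\ \text{ if }\lambda>1,\qquad\frac{\Gamma_{n_j}(t_j)}{t_j}\le\frac{m+1}m(\lambda+\zeta)\ \text{ if }\lambda<1.$$
By Fatou's lemma this happens for infinitely many $m$ a.s. Since $n_j\ge me^{m^2}$ and $\zeta$ is arbitrary, the lemma follows. □

*Proof of Theorem 1.* Assume (U). Lemma 6 with $g\equiv h(\lambda)$ applies whenever $h(\lambda)<\kappa$. So $\kappa>0$ gives $\underline\Gamma<1<\overline\Gamma$, and $\kappa=\infty$ gives $\overline\Gamma=\infty$.

If $\kappa=0$, Lemmas 4(iii) and 5 give $\underline\Gamma=1$, and also $\overline\Gamma=1$ when $\theta_0>0$. If $\kappa<\infty$ and $0<\theta<\theta_0$, then $\theta\lambda-\sup_ZL_Z(\theta)>\kappa$ for large $\lambda$. Lemma 5 then gives $\overline\Gamma<\infty$.

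Now suppose that (U) fails. Some $Z\in\mathcal Z$ has $EZ<1$. By Lemma 3 and the weak law of large numbers, we can choose $t_i\downarrow0$ so that, with $n_i=i\ell(t_i)$, we have $\Gamma_{n_i}(t_i)/t_i\to EZ$ in probability. Put $a_n=t_i$ for $n_i\le n<n_{i+1}$. Then $\kappa=0$, because $\sum_i\int_i^\infty e^{-su}\,du/u<\infty$ for all $s>0$. □

*Proof of Theorem 2 and Corollary 1.* Consider $0<\lambda<1$, or $\lambda>1$ under (E). In either case $h_Z(\lambda)$ is a supremum over admissible $\theta$ with the sign of $\lambda-1$; at $\theta_0$ use monotone convergence. By Lemma 4 it is bounded, bounded away from 0, and lower semicontinuous in $Z$.

Let $\lambda_1>0$ lie on the same side of 1 as $\lambda$, but farther away. Convexity gives $h_Z(\lambda_1)\ge h_Z(\lambda)(\lambda_1-1)/(\lambda-1)$. Hence there is $\varepsilon>0$ with
$$h_Z(\lambda_1)\ge h_Z(\lambda)+5\varepsilon\quad\text{for all }Z\in\mathcal Z.$$
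If $J(\lambda_1)=\infty$, Lemma 6 applies at $\lambda$ with $g(Z)=h_Z(\lambda)$.

If $J(\lambda)<\infty$, Lemma 5 applies at $\lambda_1$. To see this, note that $L_Z$ is nondecreasing, so rounding $\theta$ down to a multiple of $\eta>0$ lowers $\theta\lambda_1-L_Z(\theta)$ by at most $\eta\lambda_1$. By Lemma 4(i), a single finite set $\Theta$ therefore gives $g_t\ge h_{Z_t}(\lambda_1)-\varepsilon$ for all $t$.

Since $J$ is monotone on each side of 1, these two implications prove the theorem.

If $\mathcal Z=\{Z\}$, then $J(\lambda)$ is finite when $h_Z(\lambda)>\kappa$ and infinite when $h_Z(\lambda)<\kappa$. The continuous function $h_Z$ decreases strictly from $\vartheta$ to 0 on $(0,1]$. Under (E) it increases strictly from 0 to $\infty$ on $[1,\infty)$. This proves the corollary. □

*Proof of Theorem 3.* The comparison is Lemma 6 with $g\equiv h(\lambda)$. If $\mathcal Z=\{Z\}$, we may instead take $g=h_Z(\lambda)$, so that Lemma 6 applies whenever $h_Z(\lambda)<\kappa$. Now (i) follows from the strict inequality in Lemma 4(i) and the continuity of $h_Z$. In case (ii), $h_Z$ vanishes on $[1,\infty)$. □

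*Proof of Proposition 1 and Corollary 2.* (a) The variables $D_g$ decrease to 0 a.s. The distance in (A) is at most
$$D_g+gt+P\Big(\min_{1\le i\le g}\xi_i\le t\Bigm|\mathcal F_0\Big).$$
Let $t\downarrow0$ and then $g\to\infty$.

(b) Omitting the first $g$ observations shows that for all $n$ and $k$,
$$E|P(N_n(t)\le k\mid\mathcal F_0)-P(N_n(t)\le k)|\le2\alpha(g)+2gt.$$
With $g=\lceil t^{-1/2}\rceil$ this bound is summable along $t=q^j$, for any $q\in(0,1)$. For $q^{j+1}\le t\le q^j$, the count in (A) lies between $N_{\lceil sq^{-j}\rceil}(q^{j+1})$ and $N_{\lceil sq^{-j-1}\rceil}(q^j)$. Their means differ by at most $q^{-1}-q+o(1)$. Letting $q\uparrow1$, we find that the difference of the conditional and unconditional distribution functions tends to 0 a.s. at each $k$. Tightness gives (A).

(c) Bound the first $g$ terms of $Y_t$ by $g$, and split the others into $g$ residue classes. By successive conditioning, each class has conditional moment generating function at most $\exp(2Ce^{g\theta})$ at $g\theta$. Hölder's inequality bounds $\Lambda_t(\theta)$ by a constant.

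(d) Choose $g$ with $\phi(g)\le1/4$, and let $K=\lfloor1/(4t)\rfloor$ with $t\le1/8$. Given $\mathcal F_i$, the probability of an observation below $t$ in $[i+g,i+K]$ is at most $1/2$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the time of the first such observation at or after $\tau_k+g$. Then
$$P(N_K(t)>kg\mid\mathcal F_0)\le P(\tau_k\le K\mid\mathcal F_0)\le2^{-k}.$$
Since $\ell(t)\le16K$, successive conditioning bounds $\Lambda_t(\theta)$ by a constant for $\theta<(\log2)/g$.

(e) For $2^{-j-1}\le t\le2^{-j}$ we have $Y_t\le X_j=N_{2^{j+1}}(2^{-j})$. Let $X_j'$ omit the first $g=\lceil2^{j/2}\rceil$ terms. For $0<\theta<\theta'$, Hölder's inequality and the covariance inequality $|\mathrm{Cov}(U,V)|\le C\alpha^{1-1/p}\|U\|_\infty\|V\|_p$ give
$$E\big|E(e^{\theta X_j}\mid\mathcal F_0)-Ee^{\theta X_j'}\big|\le C(g2^{-j}+\alpha(g))^{1-\theta/\theta'}.$$
This is summable in $j$, so $\sup_te^{\Lambda_t(\theta)}$ is integrable.

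Corollary 2 follows from (a), (c), (d) and Lemma 3. □

*Proof of Theorem 4.* We use Wellner's inversion, which rests on the equivalence of $\Gamma_n^{-1}(u)\le t$ and $\Gamma_n(t)\ge u$. For $b<\lambda<1$,
$$\|\Gamma_n^{-1}/I\|_b^1>1/\lambda\iff\|I/\Gamma_n\|_{b/\lambda}^1>1/\lambda.$$
For $\lambda>1$, if one of $\|I/\Gamma_n^{-1}\|_b^1$ and $\|\Gamma_n/I\|_{b/\lambda}^1$ exceeds $\lambda$, then the other is at least $\lambda$.

The sequence $(b_n/\lambda)$ has index $\lambda\kappa$. By Corollary 1, these levels are reached finitely often if $h_Z(\lambda)/\lambda>\kappa$, and infinitely often if $h_Z(\lambda)/\lambda<\kappa$. The function $h_Z(\lambda)/\lambda$ decreases strictly from $\infty$ to 0 on $(0,1]$. Under (E) it increases strictly from 0 to $\theta_0$ on $[1,\infty)$. □

*Proof of Theorem 5.* (i) We combine independent Gaussian sequences that have small correlation between past and future, as in several constructions in Bradley (2007). The correlation estimate is the idea of Helson and Szegő (1960).

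For $0<\varepsilon<1/2$, the Fejér means of $(1-z)^{-\varepsilon}$ on the unit circle lie in the convex sector $|\arg|\le\pi\varepsilon/2$. Their $L^2$ norms are bounded, and their values at 1 tend to infinity. Normalizing such polynomials, and repeating each one long enough, gives real polynomials $q_j$ with
$$\|q_j\|_2=1,\qquad\deg q_j\le\log j,\qquad|\arg q_j|\le\varepsilon_j\to0,\qquad q_j(1)\uparrow\infty.$$

Let $G^{(j)}$, $j\ge1$, be independent moving averages of standard Gaussian noise with the coefficients of $q_j$. The covariance of a linear form in $(G_k^{(j)})_{k\ge1}$ and one in $(G_k^{(j)})_{k\le0}$ is $\int f_1f_2|q_j|^2$, where $f_1,f_2$ are polynomials and $f_1(0)=0$. We have $\int f_1f_2q_j^2=0$ and $\big||q_j|^2-q_j^2\big|\le2\varepsilon_j|q_j|^2$. So the correlation of the two forms is at most $2\varepsilon_j$.

Let $(K_i)$ be independent, independent of the $G^{(j)}$, with $P(K_i=j)=2^{-j}$. For each $j$ list the times with $K_i=j$ as $\dots<\tau_0\le0<\tau_1<\cdots$, and put
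$$\xi_{\tau_k}=2^{-j}\big(1+\Phi(G^{(j)}_k)\big).$$
This sequence is stationary with uniform marginals. It satisfies $P(\xi_1\le t\mid\mathcal F_0)\le2t$, so $\theta_0=\infty$. The count $Y_t$ involves a tight number of Gaussian variables, whose correlations tend to 0. Hence $Y_t\to\mathrm{Poisson}(1)$.

To prove strong mixing, let $A\in\sigma(\xi_i:i\le0)$ and $B\in\sigma(\xi_i:i>n)$. The variables $P(A\mid K)$ and $P(B\mid K)$ are independent. With probability tending to 1, each $j\le j_0$ occurs at least $\deg q_j$ times among $K_1,\dots,K_n$. Given such $K$, the events $A$ and $B$ depend on two Gaussian families whose linear correlations are at most $2\sup_{j>j_0}\varepsilon_j$. By Kolmogorov and Rozanov (1960), the same bound holds for the correlation of any square integrable functions of these families. As $j_0$ is arbitrary, $\alpha(n)\to0$.

For $j\ge2$ put $m_j=\lceil q_j(1)\log j\rceil$, $n_j=2^jm_j$, and $a_n=\frac32\,2^{-j}$ for $n_j\le n<n_{j+1}$. Then $na_n/\log_2n\to\infty$. Let $F_j$ be the event that at least nine tenths of $G_1^{(j)},\dots,G_{m_j}^{(j)}$ are positive.

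Adding $2/q_j(1)$ to each underlying noise variable adds 2 to each of these Gaussian variables. After this shift $F_j$ has probability at least $1-10\Phi(-2)>1/2$. The Cauchy–Schwarz inequality for the likelihood ratio gives
$$P(F_j)\ge\tfrac14\exp\{-4(m_j+\deg q_j)/q_j(1)^2\}=j^{-o(1)}.$$
The $F_j$ are independent, so infinitely many occur.

By Chernoff's bound, the numbers of $1\le i\le n_j$ with $K_i=j$ and with $K_i>j$ are both $(1+o(1))m_j$ a.s. On $F_j$ we therefore have $N_{n_j}(a_{n_j})\le(1.1+o(1))m_j$, while $n_ja_{n_j}=1.5m_j$. Thus $\underline\Gamma\le11/15$. Reversing signs gives $\overline\Gamma\ge19/15$.

(ii) For $j\ge3$ put
$$y_j=\lceil\sqrt{\log j}\,\rceil,\qquad n_j=j2^j\lceil\sqrt{y_j}\,\rceil,\qquad\rho_j=1/(n_j\,j\log j).$$
Independently for all $i$ and $j$, start a Poisson$(\rho_j)$ number of episodes of level $j$ at time $i$. Each marks the sites $i+k2^j+l$ with $0\le k<j$ and $0\le l<y_j$. Since $\sum\rho_jj2^j<\infty$, only finitely many episodes span any site, and a site is unmarked with probability $c>0$.

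Take independent uniform variables $U_i$, independent of the episodes. Let $X_i=U_i$ at unmarked sites, and $X_i=2^{-j-1}(1+U_i)$ if $j$ is the highest level marking $i$. A site is marked at level $j$ with probability $o(2^{-j})$. So the continuous distribution function $F$ of $X_i$ satisfies $F(x)\sim cx$ as $x\downarrow0$.

Put $\xi_i=F(X_i)$. This sequence is absolutely regular, because the probability that an episode started by time 0 reaches time $n$ tends to 0.

Let $t$ be small, $x=F^{-1}(t)$ and $\ell=\ell(t)$. The contribution of the unmarked sites to $Y_t$ is bounded by a binomial $(\ell,x)$ variable independent of the episodes. It converges in law to Poisson(1), by the ergodic theorem.

Level $j$ can contribute only if $2^j\ge\ell/C$, and each of its episodes then contributes at most $Cy_j$. The number of these episodes marking a site in $[1,\ell]$ is Poisson with mean at most $\rho_jj(\ell+y_j)$. For $\theta>0$, the contribution $Y_t'$ of the marked sites thus satisfies
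$$\log Ee^{\theta Y_t'}\le\sum_{2^j\ge\ell/C}\ell2^{-j}\,\frac{2y_je^{C\theta y_j}}j\to0.$$
This proves the assertions about $Y_t$.

Finally $\sum\rho_jn_j=\infty$, so for infinitely many $j$ an episode of level $j$ starts in $[1,n_j]$. For such $j$ and $t=F(2^{-j})$ we have $N_{2n_j}(t)\ge jy_j$, while $2n_jt$ is of order $j\sqrt{y_j}$. The latter quantity eventually exceeds $\log(2n_j)$, and the ratio tends to infinity. □

## References

Alexander, K.S.: Rates of growth and sample moduli for weighted empirical processes indexed by sets. Probab. Theory Related Fields **75**, 379–423 (1987)

Bradley, R.C.: Introduction to Strong Mixing Conditions, Vols. 1–3. Kendrick Press (2007)

Deheuvels, P., Mason, D.M.: Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. Ann. Probab. **18**, 1693–1722 (1990)

Drees, H.: Weighted approximations of tail processes for β-mixing random variables. Ann. Appl. Probab. **10**, 1274–1301 (2000)

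Einmahl, J.H.J.: Multivariate Empirical Processes. CWI Tract 32, Amsterdam (1987)

Einmahl, J.H.J., Mason, D.M.: Laws of the iterated logarithm in the tails for weighted uniform empirical processes. Ann. Probab. **16**, 126–141 (1988)

Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. I, 3rd ed. Wiley (1968)

Giné, E., Koltchinskii, V.: Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab. **34**, 1143–1216 (2006)

Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51**, 107–138 (1960)

Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)

Holland, M., Kirsebom, M., Kunde, P., Persson, T.: Dichotomy results for eventually always hitting time statistics and almost sure growth of extremes. Trans. Amer. Math. Soc. **377** (2024)

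Hsing, T., Hüsler, J., Leadbetter, M.R.: On the exceedance point process for a stationary sequence. Probab. Theory Related Fields **78**, 97–112 (1988)

Kiefer, J.: Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. Proc. Sixth Berkeley Sympos. Math. Statist. Probab. **1**, 227–244 (1972)

Klass, M.J.: The Robbins–Siegmund series criterion for partial maxima. Ann. Probab. **13**, 1369–1370 (1985)

Kolmogorov, A.N., Rozanov, Yu.A.: On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. **5**, 204–208 (1960)

Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer (1983)

Maker, P.T.: The ergodic theorem for a sequence of functions. Duke Math. J. **6**, 27–30 (1940)

Nelson, E.: The free Markoff field. J. Funct. Anal. **12**, 211–227 (1973)

Nobel, A., Dembo, A.: A note on uniform laws of averages for dependent processes. Statist. Probab. Lett. **17**, 169–172 (1993)

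Rootzén, H.: Weak convergence of the tail empirical process for dependent sequences. Stochastic Process. Appl. **119**, 468–490 (2009)

Wellner, J.A.: Limit theorems for the ratio of the empirical distribution function to the true distribution function. Z. Wahrscheinlichkeitstheorie verw. Gebiete **45**, 73–88 (1978)
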